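# GrowML: An Optimal Accumulation-Tree Algorithm for Submodular Maximization on Arbitrarily Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization under a cardinality constraint $k$ when partial solutions are merged along an accumulation tree with $L$ levels. Gopal, Ferdous, Maji and Pothen (2024) use such trees in their GreedyML algorithm, whose analysis assumes that the data is first shuffled among the machines. We ask what a tree can achieve when the data stays where it is.

For wide trees we show that the best possible approximation ratio is

$$\Theta\Big(k^{-L/(L+1)}\cdot\min\Big\{L+1,\ 1+\frac{\ln k}{L+1}\Big\}\Big)$$

for all $k$ and $L$, with absolute constants. A deterministic greedy algorithm, GrowML, attains this ratio on every tree with messages of at most $k$ elements. The matching impossibility result holds for maximum $k$-cover, against randomized algorithms with arbitrary messages of bounded length.

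It follows that on sufficiently deep trees, even binary ones, no algorithm improves by a factor $1+\varepsilon$ on the ratio $1/k$ obtained by forwarding the best single element. Thus maximum $k$-cover has no nontrivial small mergeable summary, although it has a constant-factor streaming algorithm.

## 1 Introduction

We present GrowML, a deterministic algorithm that maximizes a monotone submodular function under a cardinality constraint on an accumulation tree, for any placement of the data. We also prove that on wide trees no algorithm is better by more than a constant factor.

Our starting point is the GreedyML algorithm of Gopal et al. [7]. It assigns the elements at random to the $m$ leaves of a tree with branching factor $b$ and merges greedy solutions level by level. No merge involves more than $bk$ elements. Its expected approximation ratio is at least $\alpha b/(m+b)$, where $\alpha$ is the ratio of the sequential Greedy algorithm.

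A random assignment moves almost the entire data set across the network. This is undesirable when data is collected locally, as in the edge-computing setting mentioned in [7]. For a single accumulation step, the best ratio without shuffling is about $1/\sqrt k$ [4, 8]. Is this loss paid once, or does it grow with each level of the tree?

We show that it grows, and we determine the rate. Define

$$\Phi(k,L)=\frac{R}{k}\,\min\{L+1,\ 1+\ln R\},\qquad\text{where } R=k^{1/(L+1)}.$$

GrowML has ratio at least $\Phi(k,L)/52$ (Theorem 3). Its leaves select few elements, and the solution size grows from level to level according to a Fibonacci-type recurrence. Conversely, if messages have at most $B$ bits and $b\ge 50Bk^4L^2$, then no algorithm has ratio above $15\,\Phi(k,L)$ (Theorem 7). The optimal ratio therefore has three regimes.

| Number of levels | Optimal ratio, up to a constant |
|---|---|
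| $L\le\sqrt{\ln k}$ | $L\,k^{-L/(L+1)}$ |
| $\sqrt{\ln k}\le L\le \ln k$ | $\frac{\ln k}{L}\,k^{-L/(L+1)}$ |
| $L\ge\ln k$ | $1/k$ |

For one, two and three levels the ratios are of order $k^{-1/2}$, $k^{-2/3}$ and $k^{-3/4}$.

We also prove three results that hold for every branching factor. With bounded messages, the best ratio tends to exactly $1/k$ as the tree deepens (Theorem 8). With messages of $m^\delta$ elements, a large tree behaves like a wide tree with $\lceil1/\delta\rceil$ levels (Corollary 9). When $m\le k$, the depth does not matter and the best ratio is $\Theta(1/\sqrt m)$ (Theorem 10). For $L\ge3$, this last ratio is of larger order than the guarantee that [7] obtains with shuffling.

## 2 Background and Related Work

**Submodular functions.** Throughout, $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, $k\ge2$, and $OPT$ maximizes $f$ over sets of size at most $k$. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$ and $[t]=\{1,\dots,t\}$. We use the standard inequalities

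$$f(X\mid Y)\le\sum_{x\in X}f(x\mid Y),\qquad f(X\mid Z)\le f(X\mid Y)+f(Y\mid Z).\tag{1}$$

The second holds because $f(X\mid Z)\le f(X\cup Y\mid Z)=f(Y\mid Z)+f(X\mid Y\cup Z)$. In the *$k$-cover* problem, the elements of $V$ are named subsets of a universe, and $f(S)$ is the size of the union of the members of $S$.

**Accumulation algorithms.** The accumulation tree $T(m,L,b)$ is the complete $b$-ary tree with $m=b^L$ leaves, where $b\ge2$ and $L\ge1$. The leaves are at level $0$ and the root is at level $L$. Leaf $v$ is a machine that holds one part $P_v$ of an arbitrary partition of $V$. As in [7], an internal node runs on the machine of its first child.

In an *accumulation algorithm*, each non-root node sends one message to its parent, and the root names a set $S$ of at most $k$ elements. The algorithm has *ratio* $\gamma$ if $\mathbb E[f(S)]\ge\gamma f(OPT)$ for every instance and every partition.

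Our algorithms send lists of elements, and a node evaluates $f$ only on elements that it holds. Our impossibility results concern $k$-cover with explicitly given sets. They allow shared randomness and unlimited computation, and a node may use everything its machine has seen. The only restriction is that a message between different machines has at most $B\ge1$ bits.

**Short messages.** We write $\|\cdot\|$ for total variation distance. If $Z_1,\dots,Z_\beta$ are independent and $M$ is a random string of at most $B$ bits, then

$$\frac1\beta\sum_{c=1}^{\beta}\ \mathbb E_{z\sim Z_c}\big\|\mathrm{law}(M\mid Z_c=z)-\mathrm{law}(M)\big\|\le\sqrt{B/\beta}.\tag{2}$$

This follows from standard facts [5]. By Pinsker's and Jensen's inequalities, the $c$-th term is at most $\sqrt{(\ln2)\,I(Z_c;M)/2}$. By independence, $\sum_cI(Z_c;M)$ is at most the entropy of $M$, which is at most $B+1\le2B$ bits. Concavity of the square root gives (2).

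### 2.1 Related Work

**GreeDi, RandGreedi and GreedyML.** GreeDi [11] uses an arbitrary partition and one accumulation step. Barbosa et al. [4] proved that its ratio is $\Omega(1/\sqrt k)$. Indyk et al. [8] showed that no composable core-set improves on this by more than a logarithmic factor. A random partition gives a constant ratio in one step [4, 10].

GreedyML [7] shuffles once and then accumulates over many levels. Lucic et al. [9] reshuffle the surviving elements in each of $r$ rounds and obtain the ratio $\alpha/r$. For arbitrary partitions and $L\ge2$, we know of no earlier guarantee in terms of $k$ and $L$ beyond $1/k$, and no impossibility result beyond those for one level.

**Other work.** Assadi and Khanna [2] proved that low-communication protocols for $k$-cover with $r$ rounds lose a factor $k^{\Omega(1/r)}$, even with arbitrary messages. Their coordinator replies to the machines, so more rounds help, whereas more levels hurt in our setting. We take from [8, 2] the idea of hiding one valuable set among locally indistinguishable sets. Bounding what a short message reveals about a random index, as in (2), is also standard there. Our contribution is a construction that hides the same set again at every level.

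Agarwal et al. [1] formalized mergeable summaries, which must keep their guarantee along any merge tree. Feldman et al. [6] compared tree computations with streaming and separated the two for promise problems. For our problem, a one-pass algorithm attains the ratio $1/2-\varepsilon$ while storing $O(\varepsilon^{-1}k\log k)$ elements [3]. Theorem 8 shows that a mergeable summary of this size can guarantee only $1/k$.

## 3 Description of Our Algorithm

When Greedy discards an element, a prefix of its solution can stand in for that element with a small loss. This is the idea behind the one-level guarantee. At the next level the prefix may itself be discarded, and a longer prefix must stand in for it. GrowML chooses the solution sizes so that these losses telescope.

**Budgets.** The algorithm has an integer parameter $\lambda\ge1$. Define

$$N_j=j\quad(0\le j\le\lambda),\qquad N_j=N_{j-1}+N_{j-\lambda}\quad(j>\lambda).$$

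The *budget* of level $\ell$ is $k_\ell=N_{(\ell+1)\lambda}$. We call $\lambda$ *admissible* if $k_L\le k$.

**Greedy extension.** The procedure $\mathrm{Extend}(S,D,t)$ starts from $S$ and performs $t$ steps. Each step adds an element of $D$ with the largest marginal gain, or does nothing if no element has positive gain.

**Recurrence relation.** The input $D_v$ of a leaf $v$ is $P_v$. The input of an internal node $v$ is the union of the sets $S_c$ sent by its children $c$. Let $c^*$ be a child that maximizes $f(S_c)$. A node $v$ at level $\ell$ computes and sends

$$S_v=\begin{cases}\mathrm{Extend}(\emptyset,\ D_v,\ k_0)&\ell=0,\\[2pt] \mathrm{Extend}(S_{c^*},\ D_v,\ k_\ell-k_{\ell-1})&\ell\ge1.\end{cases}$$

The output is the set computed at the root. By induction $|S_v|\le k_\ell$, so every message is a feasible solution when $\lambda$ is admissible. A leaf makes $O(\lambda|P_v|)$ function calls and an internal node makes $O(bk^2)$. These costs are within those of GreedyML.

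## 4 Analysis of Our Algorithm

The guarantee in Theorem 3 rests on two lemmas. The first bounds the loss from replacing one stand-in by the next, and the second bounds the growth of the budgets. All lemmas are proved in Appendix A.

Fix an element $e\in V$, and let $v_0,\dots,v_L$ be the path from its leaf to the root. For $\ell\lambda<j\le(\ell+1)\lambda$, let $A_j$ be the set held by $v_\ell$ after $N_j-N_{\ell\lambda}$ steps of Extend. Then $|A_j|\le N_j$ and $A_{(\ell+1)\lambda}=S_{v_\ell}$. Put $A_0=\emptyset$ and $\Delta_j=f(A_j)-f(A_{j-1})$.

**Lemma 1.** *For $1\le j\le\lambda$ we have $f(e\mid A_j)\le\Delta_j$. For $\lambda<j\le(L+1)\lambda$ we have $f(A_{j-\lambda}\mid A_j)\le\Delta_j$.*

**Lemma 2.** *Let $\rho>1$ and $0<\sigma\le\ln\rho$. If $\lambda\le\sigma(\rho-1)$, then $k_L\le \exp(\sigma)\,\rho^{L+1}$.*

**Theorem 3.** *For every admissible $\lambda$ and every partition, the output $S$ of GrowML satisfies*

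$$f(S)\ge\frac{\lambda}{k+\lambda}\,f(OPT).$$

*Let $R=k^{1/(L+1)}$. If $R\ge \mathrm e^2$, the largest admissible $\lambda$ gives a ratio of at least $\Phi(k,L)/52$. If $R<\mathrm e^2$, forwarding the best single element gives this ratio.*

*Proof.* Fix $e\in V$ and $i\in[\lambda]$. Apply the second inequality of (1) along the chain $\{e\},A_i,A_{\lambda+i},\dots,A_{L\lambda+i}$. Since $A_{L\lambda+i}\subseteq S$, Lemma 1 gives

$$f(e\mid S)\le f(e\mid A_{L\lambda+i})\le\sum_{\ell=0}^{L}\Delta_{\ell\lambda+i}.$$

As $i$ ranges over $[\lambda]$, each $\Delta_j$ occurs exactly once. Summing over $i$, we get

$$\lambda f(e\mid S)\le f(S)-f(\emptyset)\le f(S).$$

This holds for every $e\in V$, so $f(OPT)\le f(S)+kf(S)/\lambda$. The first claim follows.

Suppose $R\ge \mathrm e^2$. Take

$$\rho=R/\mathrm e,\qquad \sigma=\min\{L+1,\ \ln R-1\},\qquad\lambda=\lfloor\sigma(\rho-1)\rfloor\ge1.$$

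Lemma 2 gives $k_L\le R^{L+1}=k$, so $\lambda$ is admissible. We have $\rho-1\ge(\mathrm e-1)R/\mathrm e^2$ and $\sigma\ge\frac13\min\{L+1,1+\ln R\}$. Rounding down loses at most a factor of two, and $\lambda\le k$. Hence

$$\frac{\lambda}{k+\lambda}\ge\frac{\lambda}{2k}\ge\frac{\mathrm e-1}{12\,\mathrm e^2}\,\Phi(k,L)\ge\frac{\Phi(k,L)}{52}.$$

If $R<\mathrm e^2$, then $\Phi(k,L)<3\mathrm e^2/k<52/k$, and the best single element has value at least $f(OPT)/k$. ∎

## 5 Limits of Accumulation Trees

### 5.1 Hard instances

Each set in our instances is the region under a histogram. The histogram is a sum of random patterns, one for each node above the set, so the column heights form a branching random walk. Most histograms are low and wide. Along a planted path all the patterns coincide, which produces a tall and narrow histogram. Only the high points are valuable, because the low points are shared by all branches. Finally, a random relabelling hides from each node how high its part of the histogram sits.

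**Parameters.** Let $J\ge1$, $q\ge2$, $0\le\theta\le J$, $1\le\kappa\le k$ and $\beta\ge2$ be integers, and let $0<\eta<1$. Put

$$H=J+1,\qquad t=\lfloor k/\kappa\rfloor,\qquad r=\big\lceil(kH/\eta)^2\ln(k^2\beta^J/\eta)\big\rceil.$$

We take $\kappa=k$, and hence $t=1$, everywhere except in Theorem 10.

**Skeleton.** The *skeleton* is a tree with its root at level $J$. The root has $\kappa$ children $u_1,\dots,u_\kappa$, and the subtree of $u_i$ is *branch $i$*. Every node at levels $0,\dots,J-1$ has $\beta$ children. The nodes at level $0$ are the machines, and the nodes at level $-1$ are the names of the sets they hold. An *algorithm on the skeleton* sends at most $B$ bits from each node at levels $0,\dots,J-1$ to its parent.

**Patterns.** Let $\Omega=[r]\times[q]$. A *pattern* is a function $\xi:\Omega\to\{0,1\}$ with exactly one $1$ in each of the $r$ rows. Every non-root node $v$ receives a pattern $\xi_v$. For $v$ in branch $i$, let $X_v$ be the sum of the patterns on the path from $v$ to $u_i$, including both ends. At level $-1$ this sum has $H$ terms.

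**Sets.** Branch $i$ has a point $\langle\omega,j\rangle_i$ for every $\omega\in\Omega$ and $j\in[H]$. For $j\le\theta$ this point is *shared*, meaning that it is the same point for all $i$. For $j>\theta$ it is *private* to branch $i$.

Let $U$ be the number of points, and let $\pi$ be a uniformly random bijection from the points to $[U]$. A node $e$ at level $-1$ in branch $i$ names the set

$$C_e=\{\pi\langle\omega,j\rangle_i:\ \omega\in\Omega,\ 1\le j\le X_e(\omega)\}.$$

The instance consists of $t$ disjoint copies of this set system: the machine above $e$ holds $C_e\times\{a\}$ for each $a\in[t]$. The universe has $tU\le rqHk$ points.

**Randomness.** Independently for each branch $i$, draw a uniform pattern $\xi_i$ and a uniform level-$(-1)$ node $o_i$ of that branch.

- In the *planted* experiment, every node on the path from $o_i$ to $u_i$ receives $\xi_i$.
- In the *null* experiment, only $u_i$ receives $\xi_i$, and $o_i$ has no effect on the instance.

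In both experiments, all remaining patterns are independent and uniform.

**Frames.** A *frame* of level $\ell$ is a pair $F=(C,\psi)$. Here $C\subseteq[U]$ has size $r(J-\ell)$, and $\psi:\Omega\times[\ell+1]\to[U]\setminus C$ is injective. A node $v$ at level $\ell$ in branch $i$ has the frame $F_v=(C_v,\psi_v)$, where

$$C_v=\{\pi\langle\omega,j\rangle_i:\ j\le X_v(\omega)\},\qquad\psi_v(\omega,j)=\pi\langle\omega,X_v(\omega)+j\rangle_i.$$

At level $-1$ the frame is just the set $C_e$. The frame of a child $c$ of $v$ is determined by $F_v$ and $\xi_c$:

$$C_c=C_v\cup\{\psi_v(\omega,1):\xi_c(\omega)=1\},\qquad\psi_c(\omega,j)=\psi_v(\omega,j+\xi_c(\omega)).\tag{3}$$

Thus the data below $v$ is a function of $F_v$ and the patterns strictly below $v$.

### 5.2 Wide trees

We prove Theorem 7 using three lemmas. The first says that a planted path barely affects the messages. The second turns this into a bound on the ratio. The third transfers the bound from the skeleton to an accumulation tree.

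Fix a deterministic algorithm on the skeleton, and let $v$ be a node with frame $F$. Let $\mathcal N_v(F)$ be the law of the message of $v$ when all patterns strictly below $v$ are independent and uniform. For a pattern $\xi$ and a level-$(-1)$ descendant $o$ of $v$, let $\mathcal P_v(F,\xi,o)$ be the law when the patterns on the path from $o$ to $v$, excluding $v$, are instead set to $\xi$.

**Lemma 4.** *Let $v$ be at level $\ell$, where $0\le\ell\le J-1$. If $F$, $\xi$ and $o$ are independent and uniform, then*

$$\mathbb E\,\|\mathcal P_v(F,\xi,o)-\mathcal N_v(F)\|\le(\ell+1)\sqrt{B/\beta}.$$

**Lemma 5.** *Let $Y$ be binomial with parameters $H$ and $1/q$, and let $\mu=\mathbb E\max\{Y-\theta,0\}$. If $\beta\ge Bk^4J^2/\eta^2$, then every randomized algorithm on the skeleton has ratio at most*

$$\frac{q\,(t\theta+k\mu)}{t\kappa\,(H-\theta)}+\frac{5\eta}{k}.$$

**Lemma 6.** *Suppose that $b^g\ge2\beta$ and $m\ge2\kappa\,b^{g(J-1)}$ for some integer $g\ge1$. Then an accumulation algorithm on $T(m,L,b)$ with $B$-bit messages yields an algorithm on the skeleton with the same ratio.*

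**Theorem 7.** *Let $g,J\ge1$ be integers with $b^g\ge50Bk^4J^2$ and $m\ge2k\,b^{g(J-1)}$. Every accumulation algorithm for $k$-cover on $T(m,L,b)$ with $B$-bit messages has ratio at most $15\,\Phi(k,J)$. In particular, if $b\ge50Bk^4L^2$, then the ratio is at most $15\,\Phi(k,L)$.*

*Proof.* Take $\kappa=k$, $\eta=1/5$ and $\beta=25Bk^4J^2$. Write $R=k^{1/H}$ and $w=1+\ln R$. By Lemmas 5 and 6, any choice of $q$ and $\theta$ with $\mu\le1/k$ shows that the ratio $\gamma$ satisfies

$$k\gamma\le\frac{q(\theta+1)}{H-\theta}+1\le\frac{qH}{H-\theta}+1.\tag{4}$$

First take $\theta=H-1$ and $q=\lceil R\rceil$. Then $\mu=q^{-H}\le1/k$, and (4) gives $k\gamma\le2RH+1$.

Next take $\theta=H-\lceil H/(2w)\rceil$ and $q=\lceil2\mathrm eR\rceil\le7R$. Since $\max\{y-\theta,0\}\le\binom{y}{\theta+1}$ for integers $y\ge0$, we have

$$\mu\le\binom{H}{\theta+1}q^{-(\theta+1)}\le2^Hq^{-(\theta+1)}.$$

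Since $\ln(2R)\le2w-1$, we have $q\ge(2R)^{2w/(2w-1)}$. Also $\theta+1\ge H(2w-1)/(2w)$. Hence $q^{\theta+1}\ge(2R)^H=2^Hk$, and so $\mu\le1/k$. Now (4) gives $k\gamma\le14Rw+1$.

Together the two choices give $k\gamma\le15R\min\{H,w\}$, which is the first claim. The second is the case $g=1$, $J=L$. ∎

In these instances, a set and its name take $O(k^4J^4\log(BkJ))$ bits. Theorem 7 therefore covers messages of $s$ elements once $b\ge(skL)^C$, for an absolute constant $C$. On such trees, and for $s\ge k$, Theorems 3 and 7 match.

For fixed $L$ and $k\to\infty$, the two bounds are within a factor $\mathrm e$ of each other. Induction on $\ell$ gives $N_{\ell\lambda+i}=i^{\ell+1}/(\ell+1)!+O(\lambda^\ell)$ for $0\le i\le\lambda$. So GrowML has ratio at least $(1-o(1))\,((L+1)!)^{1/(L+1)}R/k$, while the first choice in the proof bounds every ratio by $(1+o(1))(L+1)R/k$.

### 5.3 Trees with any branching factor

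We first show that the guarantee of the best single element cannot be improved on deep trees.

**Theorem 8.** *For $0<\varepsilon\le1$ there is an $L_0=O\big(\varepsilon^{-3}\log(k/\varepsilon)\log(Bk/\varepsilon)\big)$ with the following property. For all $b\ge2$ and $L\ge L_0$, every accumulation algorithm for $k$-cover on $T(m,L,b)$ with $B$-bit messages has ratio at most $(1+\varepsilon)/k$.*

*Proof.* Take $\kappa=k$, $q=\lceil12/\varepsilon\rceil$, $\eta=1/q$, and

$$J=\lceil3q^3\ln(kq^2)\rceil,\qquad\theta=\lceil(1+\eta)H/q\rceil,\qquad\beta=Bk^4J^2q^2.$$

Let $g=\lceil\log_2(2\beta)\rceil$ and $L_0=gJ$. The hypotheses of Lemmas 5 and 6 then hold.

The Chernoff bound gives $\Pr[Y\ge\theta]\le\exp(-\eta^2H/(3q))\le1/(kq^2)$. Hence $qk\mu\le\eta H$. Since $H\ge q^2$, we also have $q\theta\le(1+2\eta)H$ and $\theta\le2\eta H$. As $\eta\le1/12$, the ratio $\gamma$ satisfies

$$k\gamma\le\frac{1+3\eta}{1-2\eta}+5\eta\le1+11\eta\le1+\varepsilon.\qquad∎$$

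Here a set and its name take $\mathrm{poly}(k,1/\varepsilon)\log(2B)$ bits. The conclusion therefore applies to summaries that store any number of sets depending only on $k$. The next result describes what happens when the messages grow with the number of machines.

**Corollary 9.** *Fix $k,b\ge2$ and $\delta\in(0,1)$ such that $1/\delta$ is not an integer, and let $J=\lceil1/\delta\rceil$. For all sufficiently large $m=b^L$, the best ratio with messages of at most $m^\delta$ elements lies between $\Phi(k,J)/52$ and $15\,\Phi(k,J)$.*

*Proof.* Choose $J+1$ levels, including $0$ and $L$, with consecutive levels at most $\lceil L/J\rceil$ apart. Run the algorithm of Theorem 3 on these levels, and let all other nodes forward everything they receive. A message has at most $kb^{\lceil L/J\rceil-1}\le km^{1/J}$ elements, which is at most $m^\delta$ for large $m$.

For the converse, fix $\delta'$ with $\delta<\delta'<1/(J-1)$ and put $B=\lceil m^{\delta'}\rceil$. Let $g$ be the largest integer with $2kb^{g(J-1)}\le m$. Then $b^g=\Omega(m^{1/(J-1)})$, so Theorem 7 applies for large $m$. In its instances an element takes $O(\log m)$ bits, so $m^\delta$ elements fit into $B$ bits. ∎

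Finally, when there are at most $k$ machines, the loss does not grow with the depth.

**Theorem 10.** *Let $m\le k$. On $T(m,L,b)$, a deterministic algorithm with messages of at most $2k$ elements has ratio at least $1/(3\lceil\sqrt m\rceil)$. For every $B$, no algorithm for $k$-cover with $B$-bit messages has ratio above $11/\sqrt m$.*

*Proof.* Put $h=\lceil\sqrt m\rceil$ and $\tau=\lfloor k/h\rfloor\ge k/(2h)$. Each leaf $v$ computes $G_v=\mathrm{Extend}(\emptyset,P_v,\tau)$. An internal node groups the ungrouped sets $G_v$ that it receives into bundles of $h$ sets. The union of a bundle is feasible. The node forwards the best bundle formed in its subtree, together with the fewer than $h$ sets left over. The root puts its leftover sets into a final bundle and outputs the union $S$ of the best bundle.

There are at most $\lceil m/h\rceil\le h$ bundles, so $G=\bigcup_vG_v$ satisfies $f(G)\le hf(S)$. For $e\in P_v$, the greedy rule gives $f(e\mid G)\le f(G_v)/\tau\le f(S)/\tau$. Hence

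$$f(OPT)\le(h+k/\tau)f(S)\le3hf(S).$$

The converse needs only the one-level construction, in the spirit of [8, 2]. Apply Lemmas 5 and 6 with $J=\theta=1$, $q=h$, $\kappa=\lfloor m/2\rfloor\ge m/3$, $\eta=1/5$, and sufficiently large $\beta$ and $g$. Then $\mu=q^{-2}\le1/m$ and $t\kappa\ge k/2$. The ratio is at most

$$q/\kappa+2q\mu+1/k\le5q/m+1/k\le11/\sqrt m.\qquad∎$$

## 6 Conclusion and Future Work

We have determined, up to an absolute constant, the best approximation ratio for cardinality-constrained submodular maximization on wide accumulation trees with arbitrarily partitioned data. Greedy merging with growing budgets attains it. The ratio falls from $\Theta(1/\sqrt k)$ at one level to $\Theta(1/k)$ at about $\ln k$ levels. These are worst-case results, and we have not evaluated GrowML experimentally.

Three questions remain open. For narrow trees with $m$ a fixed power of $k$ greater than $k$, and messages of $O(k)$ elements, our bounds do not identify the exponent of the best ratio. For fixed $L$, the leading constant is known here only within a factor $\mathrm e$. Finally, our impossibility results apply to matroid constraints, but we do not know whether $\Phi(k,L)$ is attainable for every matroid of rank $k$.

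## A Omitted Proofs

### A.1 Proof of Lemma 1

Let $\ell\lambda<j\le(\ell+1)\lambda$, and consider the block of $N_j-N_{j-1}$ steps at $v_\ell$ that ends with $A_j$. This block starts from $A_{j-1}$, unless it is the first block of an internal node. In that case it starts from the best child's set, whose value is at least $f(S_{v_{\ell-1}})=f(A_{j-1})$. In both cases the total gain of the block lies between $0$ and $\Delta_j$.

Let $x\in D_{v_\ell}$. By the greedy rule and submodularity, each step of the block gains at least $f(x\mid A_j)$. Therefore

$$f(x\mid A_j)\le\frac{\Delta_j}{N_j-N_{j-1}}.$$

If $j\le\lambda$, the denominator is $1$ and $e\in D_{v_0}$, which gives the first claim. If $j>\lambda$, then $A_{j-\lambda}\subseteq S_{v_{\ell-1}}\subseteq D_{v_\ell}$ and $|A_{j-\lambda}|\le N_{j-\lambda}=N_j-N_{j-1}$. Summing over $x\in A_{j-\lambda}$ and using (1) gives the second claim. ∎

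### A.2 Proof of Lemma 2

Let $z=\rho/(\rho-1)$. Then $1/z+1/\rho=1$, and

$$z^\lambda\le\exp\big(\lambda/(\rho-1)\big)\le\exp(\sigma)\le\rho.$$

We show that $N_{\ell\lambda+i}\le\rho^{\ell+1}z^i$ for $\ell\ge0$ and $0\le i\le\lambda$, by induction on $\ell$ and then on $i$.

For $i=0$, we have $N_0=0$, and $N_{\ell\lambda}\le\rho^\ell z^\lambda\le\rho^{\ell+1}$ when $\ell\ge1$. For $i\ge1$, the increment $N_{\ell\lambda+i}-N_{\ell\lambda+i-1}$ equals $1$ if $\ell=0$ and $N_{(\ell-1)\lambda+i}$ otherwise. In both cases it is at most $\rho^\ell z^i$. Hence

$$N_{\ell\lambda+i}\le\rho^{\ell+1}z^{i-1}+\rho^\ell z^i=\rho^{\ell+1}z^i.$$

Taking $\ell=L$ and $i=\lambda$ proves the lemma. ∎

### A.3 Proof of Lemma 4

We use induction on $\ell$, starting from $\ell=-1$. At that level we regard the set itself as the message. It is determined by the frame, so the two laws coincide.

Let $\ell\ge0$, and let $c$ be the child of $v$ on the path to $o$. It is uniform among the $\beta$ children. Let $\mathcal Q_v(F,\xi,c)$ be the law of the message of $v$ when $\xi_c=\xi$ and all other patterns strictly below $v$ are independent and uniform. We compare both laws in the lemma with $\mathcal Q_v$.

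*Comparing $\mathcal P_v$ with $\mathcal Q_v$.* Let $F'$ be the frame obtained from $F$ and $\xi$ by (3). In both experiments, the messages of the children other than $c$ have the same joint law and are independent of the message of $c$. The message of $v$ is a function of its children's messages, so

$$\|\mathcal P_v(F,\xi,o)-\mathcal Q_v(F,\xi,c)\|\le\|\mathcal P_c(F',\xi,o)-\mathcal N_c(F')\|.$$

The permutations of $[U]$ act transitively on the frames of each level. For fixed $\xi$, the map $F\mapsto F'$ commutes with this action, so it sends the uniform distribution to the uniform distribution. Thus, conditional on $c$, the variables $F'$, $\xi$ and $o$ are independent and uniform, with $o$ ranging over the level-$(-1)$ nodes in the subtree of $c$. By induction, the right side has expectation at most $\ell\sqrt{B/\beta}$.

*Comparing $\mathcal Q_v$ with $\mathcal N_v$.* Fix $F$, and let $M$ be the message of $v$ when all patterns strictly below $v$ are independent and uniform. Then $\mathcal N_v(F)$ is the law of $M$, and $\mathcal Q_v(F,\xi,c)$ is its law conditional on $\xi_c=\xi$. Applying (2) to the patterns of the $\beta$ children gives

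$$\mathbb E_{\xi,c}\|\mathcal Q_v(F,\xi,c)-\mathcal N_v(F)\|\le\sqrt{B/\beta}.$$

The triangle inequality completes the induction. ∎

### A.4 Proof of Lemma 5

An algorithm with ratio $\gamma$ satisfies $\mathbb E[f(S)/f(OPT)]\ge\gamma$ in the planted experiment. By averaging, we may fix its random choices and assume that it is deterministic.

*The optimum is large.* In the planted experiment $X_{o_i}=H\xi_i$, so $C_{o_i}$ contains $r(H-\theta)$ private points of branch $i$. The $t\kappa\le k$ copies of these sets give

$$f(OPT)\ge t\kappa r(H-\theta).$$

*The output avoids the planted paths.* Call a level-$(-1)$ node $e$ of branch $i$, and each copy of its set, *ordinary* if the lowest common ancestor of $e$ and $o_i$ is $u_i$. In the null experiment, the output is independent of $o_1,\dots,o_\kappa$. It therefore contains a non-ordinary set with probability at most $k/\beta\le\eta/k$.

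Now condition on $\pi$ and on all pairs $(\xi_i,o_i)$, which have the same law in both experiments. The messages of $u_1,\dots,u_\kappa$ are then independent. Their laws are $\mathcal P_{u_i}(F_{u_i},\xi_i,o_i)$ in the planted experiment and $\mathcal N_{u_i}(F_{u_i})$ in the null experiment. The distance between two product laws is at most the sum of the distances between their factors.

Since $\pi$ is uniform, each frame $F_{u_i}$ is uniform and independent of $(\xi_i,o_i)$. Averaging over the conditioning and applying Lemma 4, we find that the joint laws of $(o_1,\dots,o_\kappa,S)$ in the two experiments are at distance at most

$$\kappa J\sqrt{B/\beta}\le\eta/k.$$

Here $S$ is viewed as a list of names. So in the planted experiment, all output sets are ordinary except with probability $2\eta/k$.

*Ordinary sets have few private points.* In the planted experiment, condition on $o_1,\dots,o_\kappa$ and let $e$ be ordinary. The $H$ patterns on its path are independent and uniform. The number of private points of $C_e$ is

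$$\sum_{\omega\in\Omega}\max\{X_e(\omega)-\theta,0\}.$$

The $r$ rows contribute independent terms to this sum, each lying in $[0,H]$ and having mean $q\mu$. By Hoeffding's inequality, the sum exceeds $r(q\mu+\eta/k)$ with probability at most

$$\exp\big(-2r\eta^2/(kH)^2\big)\le\eta/(k^2\beta^J).$$

There are at most $k\beta^J$ choices of $e$. Thus, except with probability $\eta/k$, no ordinary set exceeds this bound.

*Conclusion.* The $t$ copies contain $trq\theta$ shared points in total. With probability at least $1-3\eta/k$, we therefore have

$$f(S)\le trq\theta+kr(q\mu+\eta/k).$$

On the remaining event we use $f(S)\le f(OPT)$. Since $t\kappa\ge k/2$,

$$\gamma\le\frac{q(t\theta+k\mu)+\eta}{t\kappa(H-\theta)}+\frac{3\eta}{k}\le\frac{q(t\theta+k\mu)}{t\kappa(H-\theta)}+\frac{5\eta}{k}.\qquad∎$$
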